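\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,mathtools,times,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\diff}{\,{\rm d}}

\title[Hybrid barrier policies under renewal discount times]{The Worst-Case Cost of Hybrid Barrier Policies under Renewal Discount Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
P\'erez, Yamazaki and Zhang proved that a hybrid barrier policy is optimal for an item that can be bought at a regular price at any time and at a discount at Poisson times. We determine how much such policies can lose when the discount times form a renewal process. Demand is an independent L\'evy process with finite moments, the running cost is convex and of polynomial growth, and all costs are non-negative and discounted at rate $q>0$. If the time between discounts has a hazard rate in $[\lambda,\Lambda]$, the best hybrid barrier cost is at most
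\[
\frac{1+\sqrt\kappa}{2},\qquad \kappa=\frac{q+\Lambda}{q+\lambda},
\]
times the optimal cost, and this constant is sharp for all $\lambda$, $\Lambda$ and $q$. For each individual law with a non-decreasing hazard rate, we find the worst-case ratio up to absolute constants; for Erlang laws with $k$ phases and a fixed mean it has order $\sqrt k$. For equally spaced discounts it is infinite. It is also infinite, for every $\kappa>1$, if the renewal property is dropped. All lower bounds use spectrally positive demand and piecewise linear costs.

\smallskip
\noindent AMS 2020 Subject Classifications: 60G51, 93E20, 90B05.

\section{Introduction}

A retailer who runs short of an item can restock at the list price or wait for the supplier's next promotion, which we call a deal. When deals arrive as a Poisson process, the time since the last one says nothing about the next, so this choice can be based on the inventory level alone. Actual promotions are often spaced more regularly than that. A rule based on the inventory level remains easy to operate, but it may pay the list price just before a deal is due.

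Models with a permanent regular price and occasional deals go back to Hurter and Kaminsky \cite{HK} and Moinzadeh \cite{Moinzadeh}. P\'erez, Yamazaki and Zhang \cite{PYZ} solved the version with Poisson deals, spectrally positive L\'evy demand and a convex running cost. Their optimal policy has two constant barriers: regular orders keep the inventory above $a$, and each deal is used to raise it to $b$. One of their reasons for choosing Poisson deals is that the model may serve as an approximation to equally spaced deals. We ask how far their conclusion carries beyond the Poisson case.

\subsection{Our model}
We keep the costs and controls of \cite{PYZ} and let the times between deals be independent with a common law $F$. Demand may jump in both directions. For a fixed discount rate $q$, let $\rho(F)$ be the worst-case ratio of the best hybrid barrier cost to the optimal cost. The worst case is taken over initial inventories, non-negative prices, and the demand processes and non-negative convex running costs of Section \ref{sec:setting}. Both barriers may be tuned to all these data and to $F$. A lower bound on $\rho(F)$ therefore applies to every method of choosing them, including any Poisson approximation.

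\subsection{Contributions and method}
We prove the following.
\begin{enumerate}
\item The supremum of $\rho(F)$ over laws with hazard rate in $[\lambda,\Lambda]$ is exactly $(1+\sqrt\kappa)/2$, where $\kappa=(q+\Lambda)/(q+\lambda)$ (Theorem \ref{thm:sharp}). The upper bound holds even after the cost of the system with a permanent discount is subtracted from both costs (Theorem \ref{thm:upper}). Its case $\kappa=1$ is the optimality of hybrid barrier policies, here with two-sided jumps allowed.
\item If $F$ has a non-decreasing hazard rate $h$, then $\frac13\sqrt{\kappa_F}\le\rho(F)\le34\sqrt{\kappa_F}$, where $\kappa_F=(q+h(\infty))\int_0^\infty e^{-qt}F((t,\infty))\diff t$. If $F$ has bounded support, and in particular if deals are equally spaced, then $\rho(F)=\infty$ (Theorem \ref{thm:ifr}).
\item Without the renewal property there is no finite guarantee, even if the deal intensity takes only two values that are arbitrarily close (Proposition \ref{prop:nonrenewal}).
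\end{enumerate}

Scale functions are not available in this generality. For the upper bounds, we instead assign a stopping problem to each unit of stock. We take the upper barrier from the renewal problem itself. We take the lower barrier from a Poisson problem in which deals arrive at the highest rate $\Lambda$ and the price gap is reduced. Drawing the reduced gap uniformly from a suitable interval balances the loss from buying too early against the loss from buying too late, and gives the sharp constant.

For the lower bounds, we let shortages arise in two ways. A single large order can occur at any point between deals, whereas a run of small orders tends to exhaust the stock late. Both leave the same inventory level, so a barrier cannot tell them apart.

\subsection{Literature review}
With one supply mode, barrier policies are optimal under continuous control \cite{Yamazaki} and under Poissonian control \cite{PYB}. Noba and Yamazaki \cite{NY1,NY2} extended both results to L\'evy processes with two-sided jumps. Periodic orders supplemented by emergency orders are studied, with lead times, in \cite{CG,TV}. In dividend problems with renewal claim arrivals, a constant barrier can fail to be optimal \cite{AH}, and Miao \cite{Miao} studies when an age-dependent one is optimal. Hu \cite{Hu} gives worst-case guarantees for simple dual-sourcing policies, in a model whose suppliers differ in lead time and are always available. We know of no earlier bound on the ratio considered here.

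Several of our tools are borrowed. The reduction of monotone control to a family of stopping problems is classical \cite{EK}, and a unit-by-unit analysis is used for random purchase prices in \cite{BM}. Lemma \ref{lem:WH} is a known Wiener--Hopf solution of monotone stopping problems; see \cite{BL}. Randomizing a threshold is familiar from the rent-or-buy problem \cite{KMMO}, and our accounting between successive thresholds resembles Weber's prevailing charges \cite{Weber}. The proof of Lemma \ref{lem:occupation} bounds a product of Wiener--Hopf factors by the characteristic exponent; see \cite{Grzywny} for estimates of this kind.

\subsection{Outline}
Sections \ref{sec:setting} and \ref{sec:hybrid} set up the problem and express costs through stopping problems. Section \ref{sec:selection} selects the barriers, and Section \ref{sec:verification} verifies the guarantees. Section \ref{sec:lower} constructs the worst cases, and Section \ref{sec:examples} gives examples. Technical proofs are in the appendix.

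\section{Problem setting}\label{sec:setting}

Demand is a real-valued L\'evy process $D$ with $D(0)=0$. Under $\PP_x$, the uncontrolled inventory is $X(t)=x-D(t)$. The set of deal times is $\T=\{T(1),T(2),\dots\}$. With $T(0)=0$, the gaps $T(i)-T(i-1)$ are independent of each other and of $D$, and have law $F$ on $(0,\infty)$. Time zero is not a deal time. Let $\mathbb F=(\mathcal F(t))$ be the usual augmentation of the filtration generated by $D$ and the deal counting process.

A policy $\pi$ is a pair of non-decreasing, c\`adl\`ag, adapted processes $R_c$ and $R_p$ that vanish at $0-$, where $R_p$ increases only on $\T$. They record regular and discounted purchases. Given $q>0$ and prices $K_c>K_p$, put $R=R_c+R_p$, $Y=X+R$ and
\[
v^\pi(x)\coloneqq\E_x\left[\int_0^\infty e^{-qt}f(Y(t))\diff t+\int_{[0,\infty)}e^{-qt}\bigl(K_c\diff R_c(t)+K_p\diff R_p(t)\bigr)\right].
\]
The policy is admissible if $\int e^{-qt}|f(Y(t))|\diff t$ and $\int e^{-qt}\diff R(t)$ have finite means. Let $v(x)$ be the infimum of $v^\pi(x)$ over admissible policies. Let $v_0(x)\le v(x)$ be the same infimum when $K_c$ is replaced by $K_p$. We write $\delta\coloneqq K_c-K_p$, and $f'$ is the right derivative of $f$.

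\begin{assumption}\label{asm}
The function $f:\R\to\R$ is convex and of polynomial growth, and $f'(y)+qK_p>0$ for some $y$. All moments of $D(1)$ are finite.
\end{assumption}

This assumption is in force throughout and is weaker than those of \cite{PYZ}. It makes $\sup_te^{-rt}|X(t)|^k$ integrable for all $r,k>0$, which justifies the passages to the limit below. A term with a factor $e^{-q\tau}$ is zero on $\{\tau=\infty\}$.

An \emph{instance} is a choice of $(D,f,K_p,K_c,x)$. It is \emph{non-negative} if $f\ge0$ and $K_p\ge0$. We call a non-negative instance \emph{standard} if $f$ is piecewise linear and $X$ is spectrally negative, with bounded jumps and non-monotone paths. The demand and costs of a standard instance are of the kind treated in \cite{PYZ}.

Let $\bar F(t)\coloneqq F((t,\infty))$. We say that $F$ has hazard rate $h$ if $\bar F(t)=\exp(-\int_0^th(s)\diff s)$. When $\bar F(t)>0$, the discounted mean wait for a deal at age $t$ is
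\[
m(t)\coloneqq\frac1{\bar F(t)}\int_0^\infty e^{-qs}\bar F(t+s)\diff s .
\]
We set $\bar m\coloneqq\sup_tm(t)\le1/q$ and $\hat F\coloneqq\E[e^{-qT(1)}]<1$.

\section{Hybrid barrier replenishment policies}\label{sec:hybrid}

For $-\infty\le a\le b<\infty$, the hybrid barrier policy $\pi^{a,b}$ has total purchases
\begin{equation}\label{eq:R}
R(t)=\sup_{s\le t}\,(a-X(s))^+\ \vee\ \max_{i\ge1:\,T(i)\le t}(b-X(T(i)))^+ ,
\end{equation}
where an empty maximum is zero. The jumps of $R$ at deal times make up $R_p$, and $R_c=R-R_p$. These policies are admissible. They are the policies of \cite{PYZ}, together with the limiting cases $a=b$ and $a=-\infty$. Write $v_{a,b}$ for the cost of $\pi^{a,b}$, and let $v_H(x)\coloneqq\inf_{a\le b}v_{a,b}(x)$.

\begin{definition}
For fixed $q$, the worst-case ratio $\rho(F)$ is the least constant such that $v_H(x)\le\rho(F)v(x)$ in every non-negative instance. It is $\infty$ if no such constant exists.
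\end{definition}

\subsection{Expected costs}
The function $g\coloneqq-f'-qK_p$ is non-increasing, right-continuous, of polynomial growth, and negative for large arguments. It is the rate at which cost accrues while the purchase of one unit is postponed. For a stopping time $\tau$, define
\[
J(y,\tau)\coloneqq\E\left[\int_0^\tau e^{-qt}g(y-D(t))\diff t+\delta e^{-q\tau}1_{\{\tau\notin\T\}}\right],\qquad u(y)\coloneqq\inf_\tau J(y,\tau).
\]
Let $u_0(y)$ be the same infimum with $\delta=0$. We also use
\[
\tau_a^-\coloneqq\inf\{t\ge0:X(t)<a\},\qquad T_b^-\coloneqq\inf\{t\in\T:X(t)<b\},
\]
and the resolvents $U_r\phi(y)\coloneqq\E_y\int_0^\infty e^{-rt}\phi(X(t))\diff t$, with $U\coloneqq U_q$. The next lemma is proved in Appendix \ref{app:units}.

\begin{lemma}\label{lem:units}
For every $x$, the value $v_0(x)$ is finite, and
\begin{align*}
v(x)-v_0(x)&\ge\int_x^\infty\bigl(u(y)-u_0(y)\bigr)\diff y,\\
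v_{a,b}(x)-v_0(x)&=\int_x^\infty\bigl(J(y,\tau_a^-\wedge T_b^-)-u_0(y)\bigr)\diff y .
\end{align*}
In the second line, the passage times are those of $X$ started at $y$.
\end{lemma}

\section{Selection of barriers}\label{sec:selection}

\subsection{The upper barrier}
For $y<y'$ and any $\tau$, monotonicity of $g$ gives
\begin{equation}\label{eq:modulus}
0\le J(y,\tau)-J(y',\tau)\le Ug(y)-Ug(y').
\end{equation}
Hence $u$ is non-increasing and right-continuous. Since $u\le Ug$, it is negative for large $y$. Thus
\[
\{u>0\}=(-\infty,b^*)\qquad\text{for some } b^*\in[-\infty,\infty).
\]
We use $b^*$ as the upper barrier and abbreviate $T\coloneqq T_{b^*}^-$. For a given starting point $y$ and a stopping time $\alpha$, set
\[
G(\alpha)\coloneqq\E_y\int_0^\alpha e^{-qt}g(X(t))\diff t,\qquad Q(\alpha)\coloneqq\E_y[e^{-q\alpha};\alpha<T],\qquad C(\alpha)\coloneqq G(\alpha)+\delta Q(\alpha).
\]
Then $G(\alpha)\ge u_0(y)$, and $J(y,\alpha)\le C(\alpha)$ whenever $\alpha\le T$. The following lemma says that nothing is lost by using exactly those deals at which $X<b^*$. Its proof is in Appendix \ref{app:upperbarrier}.

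\begin{lemma}\label{lem:upperbarrier}
For every $y$, we have $u(y)=\inf_{\sigma\le T}C(\sigma)$, the infimum being over stopping times.
\end{lemma}

\subsection{Candidate lower barriers}
Until the end of Section \ref{sec:verification}, assume that $F$ has a hazard rate $h\le\Lambda$, where $0<\Lambda<\infty$. The deal intensity at time $t$ is $h(A(t))$, where $A(t)$ is the time since the last $T(i)$ before $t$. Almost surely $X$ does not jump at a deal time. The compensation formula therefore gives
\begin{equation}\label{eq:comp}
\E_y\sum_{t\in\T\cap(\alpha,\beta]}e^{-qt}\phi(X(t))=\E_y\int_\alpha^\beta e^{-qt}h(A(t))\phi(X(t))\diff t
\end{equation}
for Borel $\phi\ge0$ and stopping times $\alpha\le\beta$.

Our candidates come from the stopping problem with Poisson deals of rate $\Lambda$ and price gap $p$. The properties we need are proved in Appendix \ref{app:poisson}.

\begin{lemma}\label{lem:poisson}
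For each $p>0$, there are a level $a_p\in[-\infty,\infty)$ and a non-increasing, right-continuous function $w_p\le p$ of polynomial growth with the following properties.
\begin{enumerate}
\item The map $p\mapsto a_p$ is non-increasing.
\item We have $w_p=p$ on $(-\infty,a_p)$, and $w_p(X(\tau_{a_p}^-))=p$ almost surely on $\{\tau_{a_p}^-<\infty\}$.
\item For all $y$ and all stopping times $\alpha\le\beta$,
\begin{equation}\label{eq:sub}
G(\beta)-G(\alpha)\ge\E_y\left[e^{-q\alpha}w_p(X(\alpha))-e^{-q\beta}w_p(X(\beta))+\Lambda\int_\alpha^\beta e^{-qt}w_p^+(X(t))\diff t\right].
\end{equation}
Equality holds if $\beta\le\tau_{a_p}^-$.
\end{enumerate}
\end{lemma}

Define $b_p$ by $\{w_p>0\}=(-\infty,b_p)$, and put $\zeta_p\coloneqq\tau_{a_p}^-\wedge T$. The times $\zeta_p$ are non-decreasing in $p$. The next lemma limits what can be gained by waiting beyond $\zeta_p$.

\begin{lemma}\label{lem:early}
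Let $0<p\le\delta$. Then $a_p\le b_p\le b^*$. For a stopping time $\beta\le T$ and $\alpha=\beta\wedge\zeta_p$,
\[
G(\beta)-G(\alpha)\ge p\,\bigl(Q(\alpha)-Q(\beta)\bigr)\ge0 .
\]
\end{lemma}

\begin{proof}
First let $\alpha\le\beta$ be arbitrary. By \eqref{eq:comp}, the last term of \eqref{eq:sub} has mean at least $\E_y[e^{-q\beta}w_p^+(X(\beta));\alpha<\beta,\ \beta\in\T]$. Since $w_p\le p$,
\begin{equation}\label{eq:early}
G(\beta)-G(\alpha)\ge\E_y\bigl[e^{-q\alpha}w_p(X(\alpha))-pe^{-q\beta}1_{\{\beta\notin\T\}};\ \alpha<\beta\bigr].
\end{equation}
Taking $\alpha=0$ and using $w_p\le p\le\delta$ gives $J(y,\beta)\ge w_p(y)$. Thus $u\ge w_p$ and $b_p\le b^*$. Lemma \ref{lem:poisson}(2) gives $a_p\le b_p$.

Now take $\alpha$ and $\beta$ as in the statement. On $\{\alpha<\beta\}$ we have $\alpha=\tau_{a_p}^-<T$, so $w_p(X(\alpha))=p$. A finite $\beta\notin\T$ satisfies $\beta<T$. The claim follows from \eqref{eq:early}.
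\end{proof}

\section{Verification of the guarantees}\label{sec:verification}

\subsection{Two-sided bounds on the hazard rate}
Suppose that $0\le\lambda\le h\le\Lambda$, and put $\kappa\coloneqq(q+\Lambda)/(q+\lambda)$. We first bound the cost of waiting until $\zeta_p$.

\begin{lemma}\label{lem:late}
Let $\delta/\kappa\le p\le\delta$. For every stopping time $\alpha\le\zeta_p$,
\[
G(\zeta_p)-G(\alpha)\le\kappa p\,\bigl(Q(\alpha)-Q(\zeta_p)\bigr).
\]
\end{lemma}

\begin{proof}
Put $c=(\kappa-1)p$ and $W=w_p+c\le\kappa p$. Let $b\ge b_p$ be any level such that $W\ge0$ on $(-\infty,b)$. Then
\begin{equation}\label{eq:pointwise}
\Lambda w_p^+-qc\le\lambda W1_{(-\infty,b)} .
\end{equation}
Indeed, where $w_p\le0$, the left side is non-positive and the right side is non-negative. Where $w_p>0$, the inequality reads $(\Lambda-\lambda)w_p\le(q+\lambda)c$, and $(q+\lambda)c=(\Lambda-\lambda)p$.

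Let $\zeta=\tau_{a_p}^-\wedge T_b^-$ and $\alpha\le\zeta$. The equality case of \eqref{eq:sub} can be written as
\[
G(\zeta)-G(\alpha)=\E_y\left[e^{-q\alpha}W(X(\alpha))-e^{-q\zeta}W(X(\zeta))+\int_\alpha^\zeta e^{-qt}\bigl(\Lambda w_p^+(X(t))-qc\bigr)\diff t\right].
\]
By \eqref{eq:pointwise} and \eqref{eq:comp}, the integral has mean at most $\E_y[e^{-q\zeta}W(X(\zeta));\alpha<\zeta=T_b^-]$. On $\{\zeta<T_b^-\}$ we have $W(X(\zeta))=\kappa p$. Hence
\begin{equation}\label{eq:late}
G(\zeta)-G(\alpha)\le\E_y\bigl[e^{-q\alpha}W(X(\alpha))-\kappa p\,e^{-q\zeta}1_{\{\zeta<T_b^-\}};\ \alpha<\zeta\bigr].
\end{equation}

We use this inequality twice. First take $b=b_p$ and $\alpha=0$. Since $\delta\le\kappa p$, and $W(y)=\kappa p$ on $\{\zeta=0\}$, we get $u(y)\le J(y,\zeta)\le W(y)$ for every $y$. Consequently $W>0$ on $(-\infty,b^*)$, so we may also take $b=b^*$. With this choice, \eqref{eq:late} and $W\le\kappa p$ prove the lemma.
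\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that $F$ has a hazard rate in $[\lambda,\Lambda]$. In every instance satisfying Assumption \ref{asm},
\[
v_H(x)-v_0(x)\le\frac{1+\sqrt\kappa}{2}\,\bigl(v(x)-v_0(x)\bigr).
\]
The bound remains true if $v_H(x)$ is replaced by the infimum of $v_{a_p,b^*}(x)$ over $\delta/\kappa\le p\le(2\sqrt\kappa-1)\delta/\kappa$.
\end{theorem}

\begin{proof}
Put $k=\sqrt\kappa$ and fix $n\ge1$. For $0\le i\le n$, let
\[
s_i=i/n,\qquad \theta_i=1+2(k-1)s_i\in[1,\kappa],\qquad p_i=\theta_i\delta/\kappa .
\]
Fix $y$ and a stopping time $\sigma\le T$. Set $\xi_i=\zeta_{p_i}\wedge\sigma$ and $\eta_i=\zeta_{p_i}\vee\sigma$, with $\xi_{n+1}=\eta_{-1}=\sigma$. Both sequences are non-decreasing. Define
\[
c_i=G(\xi_{i+1})-G(\xi_i),\qquad d_i=\delta\bigl(Q(\eta_{i-1})-Q(\eta_i)\bigr)\ge0,\qquad 0\le i\le n .
\]
These sums telescope, so
\begin{equation}\label{eq:budget}
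\sum_{i=0}^n(c_i+d_i)\le G(\sigma)-G(\xi_0)+\delta Q(\sigma)\le C(\sigma)-u_0(y).
\end{equation}

Since $\xi_i=\xi_{i+1}\wedge\zeta_{p_i}$, Lemma \ref{lem:early} gives $c_i\ge0$ and
\[
C(\xi_i)-C(\xi_{i+1})\le(\kappa/\theta_i-1)\,c_i .
\]
Next apply Lemma \ref{lem:late} with $p=p_i$ and $\alpha=\eta_{i-1}\wedge\zeta_{p_i}$. The random intervals $(\alpha,\zeta_{p_i}]$ and $(\eta_{i-1},\eta_i]$ coincide, so
\[
C(\eta_i)-C(\eta_{i-1})\le(\theta_i-1)\,d_i .
\]
Pathwise, $\{\xi_j,\eta_j\}=\{\zeta_{p_j},\sigma\}$. Hence $C(\zeta_{p_j})+C(\sigma)=C(\xi_j)+C(\eta_j)$, and
\[
C(\zeta_{p_j})-C(\sigma)\le\sum_{i\ge j}(\kappa/\theta_i-1)\,c_i+\sum_{i\le j}(\theta_i-1)\,d_i .
\]

Average this over $j=0,\dots,n$. The $i$th term of the first sum receives a weight of at most $s_i+1/n$, and that of the second a weight of at most $1-s_i+1/n$. For $s\in[0,1]$ and $\theta=1+2(k-1)s$, direct calculation gives
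\[
\frac{k-1}2-s\Bigl(\frac\kappa\theta-1\Bigr)=\frac{(k-1)(1-2s)^2}{2\theta},\qquad
\frac{k-1}2-(1-s)(\theta-1)=\frac{(k-1)(1-2s)^2}{2}.
\]
Thus every $c_i$ and $d_i$ has a coefficient of at most $(k-1)/2+(\kappa-1)/n$. By \eqref{eq:budget},
\[
\frac1{n+1}\sum_{j=0}^n\bigl(J(y,\zeta_{p_j})-u_0(y)\bigr)\le\Bigl(\frac{1+k}2+\frac{\kappa-1}n\Bigr)\bigl(C(\sigma)-u_0(y)\bigr).
\]
Lemma \ref{lem:upperbarrier} lets us replace $C(\sigma)$ by $u(y)$. The barriers do not depend on $y$, so we may integrate over $y>x$ and apply Lemma \ref{lem:units}. Choosing the best $j$ and letting $n\to\infty$ completes the proof.
\end{proof}

When $\kappa=1$, the theorem says that $\pi^{a_\delta,b^*}$ is optimal. In particular, $a_p$ is an optimal lower barrier for the Poisson model with rate $\Lambda$ and regular price $K_p+p$.

\subsection{An upper bound on the hazard rate alone}
Many natural laws have $h(0)=0$, and Theorem \ref{thm:upper} then weakens as $q\downarrow0$. The lower bound on $h$ served to limit the time spent below $b$ before a deal is used. The following estimate does this through $\bar m$ instead. It is proved in Appendix \ref{app:occupation}.

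\begin{lemma}\label{lem:occupation}
Let $\ell\coloneqq514\,\bar m$. For all $y$, $b$ and stopping times $\alpha$,
\[
\E_y\left[\int_\alpha^{T_b^-}e^{-qt}1_{\{X(t)<b\}}\diff t\ \Big|\ \mathcal F(\alpha)\right]\le\ell e^{-q\alpha}\qquad\text{on }\{\alpha<T_b^-\}.
\]
\end{lemma}

\begin{theorem}\label{thm:upper2}
Suppose that $F$ has a hazard rate $h\le\Lambda$. In every instance satisfying Assumption \ref{asm},
\[
v_H(x)-v_0(x)\le\bigl(1+33\sqrt{\Lambda\bar m}\bigr)\bigl(v(x)-v_0(x)\bigr).
\]
\end{theorem}

\begin{proof}
Put $d=\sqrt{2\Lambda\ell}\le33\sqrt{\Lambda\bar m}$ and $p=\delta/(1+d)$. Suppose that $b\ge b_p$ and $c\ge\delta-p$ are such that $w_p\ge-c$ on $(-\infty,b)$. Let $\zeta=\tau_{a_p}^-\wedge T_b^-$. Then $w_p^+\le p1_{(-\infty,b)}$, and $\delta1_{\{\zeta<T_b^-\}}-w_p(X(\zeta))\le c$ on $\{\zeta<\infty\}$. For $\alpha\le\zeta$, the equality case of \eqref{eq:sub} and Lemma \ref{lem:occupation} give
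\[
G(\zeta)-G(\alpha)+\delta\,\E_y[e^{-q\zeta};\alpha<\zeta<T_b^-]\le\E_y\bigl[e^{-q\alpha}\bigl(w_p(X(\alpha))+\Lambda p\ell+c\bigr);\ \alpha<\zeta\bigr].
\]
The choice $b=b_p$, $c=\delta-p$, $\alpha=0$ yields $u\le w_p+\Lambda p\ell+\delta-p$. We may therefore also choose $b=b^*$ and $c=\Lambda p\ell+\delta-p$. Given $\sigma\le T$, take $\alpha=\sigma\wedge\zeta_p$ to obtain
\[
C(\zeta_p)-C(\alpha)\le2\Lambda p\ell\,Q(\sigma)\le d\,\delta Q(\sigma).
\]
Lemma \ref{lem:early} gives $C(\alpha)-C(\sigma)\le d\,(G(\sigma)-G(\alpha))\le d\,(G(\sigma)-u_0(y))$. Adding the two bounds,
\[
C(\zeta_p)-u_0(y)\le(1+d)\bigl(C(\sigma)-u_0(y)\bigr).
\]
Lemmas \ref{lem:upperbarrier} and \ref{lem:units} finish the proof.
\end{proof}

\section{Existence of worst-case instances}\label{sec:lower}

Now let $F$ be any law on $(0,\infty)$. Fix an integer $n\ge1$ and $\varepsilon\ge0$. Let $N_1$ and $N_2$ be independent Poisson processes with rates $\nu$ and $\varepsilon\nu^{n+1}$, where $\nu$ will be small. For $\eta>0$, consider
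\begin{equation}\label{eq:instance}
D=N_1+(n+1)N_2,\qquad f(y)=y^-+\eta(y-n)^+,\qquad K_p=0,\qquad K_c=\delta,\qquad x=n .
\end{equation}
Up to $n$ units are stored free of charge. A shortage of one unit results from $n+1$ small orders or from one large order. To first order in $\nu$, the age at which it occurs is described by the measure
\[
\mu(\mathrm dt)\coloneqq\Bigl(\frac{t^n}{n!}+\varepsilon\Bigr)e^{-qt}\bar F(t)\diff t,
\]
whose total mass we denote by $|\mu|$.

A \emph{cycle} is an interval $[T(i),T(i+1))$. Its initial level is the inventory after the discounted purchase at its start and before any regular purchase. Its \emph{shortage cost} is the conditional mean, given the past, of its backorder and regular purchase costs, discounted to its start.

\begin{lemma}\label{lem:cycle}
In \eqref{eq:instance}, the following hold as $\nu\downarrow0$.
\begin{enumerate}
\item Let $0<\gamma<1$. Under any $\pi^{a,b}$, a cycle with initial level at most $n+\gamma$ has shortage cost at least
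\[
(1-\gamma)\,\nu^{n+1}\Bigl(\min\Bigl\{\delta|\mu|,\int m\diff\mu\Bigr\}-o(1)\Bigr),
\]
uniformly in $a$, $b$ and the initial level.
\item A cycle with initial level $n$ can be run, without exceeding that level, at shortage cost at most $\nu^{n+1}\int\min(\delta,m)\diff\mu+O(\nu^{n+2})$. With initial level $n+1$, the corresponding cost is $O(\nu^{n+2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Measure time and demand from the start of the cycle. Let $S$ be its length, and let $\vartheta$ be the first time at which $D\ge n+1$.

(1) Consider the event that the demand in the cycle is exactly $n+1$. Given $S$, the probability of this event together with $\vartheta\in\mathrm dt$ is
\[
e^{-(\nu+\varepsilon\nu^{n+1})S}\,\nu^{n+1}\bigl(t^n/n!+\varepsilon\bigr)\diff t,\qquad 0<t<S .
\]
If the initial level is $y_0$, the policy buys $z=(a-y_0+n+1)^+$ at the regular price on this event, all by time $\vartheta$. The amount $z$ does not depend on $\vartheta$. The backlog on $[\vartheta,S)$ is at least $(1-\gamma-z)^+$. Hence the shortage cost is at least
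\[
\nu^{n+1}\bigl(z\delta A_\nu+(1-\gamma-z)^+B_\nu\bigr)\ge(1-\gamma)\,\nu^{n+1}\min\{\delta A_\nu,B_\nu\},
\]
where
\begin{align*}
A_\nu&=\E\Bigl[e^{-(\nu+\varepsilon\nu^{n+1})S}\int_0^S\Bigl(\frac{t^n}{n!}+\varepsilon\Bigr)e^{-qt}\diff t\Bigr],\\
B_\nu&=\E\Bigl[e^{-(\nu+\varepsilon\nu^{n+1})S}\int_0^S\Bigl(\frac{t^n}{n!}+\varepsilon\Bigr)\int_t^Se^{-qs}\diff s\diff t\Bigr].
\end{align*}
By monotone convergence, $A_\nu\to|\mu|$ and $B_\nu\to\int m\diff\mu$.

(2) Buy every unit of demand after the first $n+1$ as soon as it occurs. This costs at most $\delta q\int_0^\infty e^{-qt}\E(D(t)-n-1)^+\diff t$, which is $O(\nu^{n+2})$ because
\[
(D-n-1)^+\le\binom{N_1}{n+2}+N_1N_2+(n+1)\binom{N_2}2 .
\]
From level $n+1$, nothing else is needed. From level $n$, one unit is short at time $\vartheta$ if $\vartheta<S$. Buy it if $m(\vartheta)>\delta$, and otherwise leave it backordered until the next deal. This costs $\E[e^{-q\vartheta}\min(\delta,m(\vartheta));\vartheta<S]$. Finally, $\vartheta$ is independent of $S$ and has a density bounded by $\nu^{n+1}(t^n/n!+\varepsilon)$.
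\end{proof}

The inventory in \eqref{eq:instance} has monotone paths, which \cite{PYZ} excludes. A small drift makes the instance standard.

\begin{lemma}\label{lem:drift}
If $v_H(n)>Mv(n)$ in \eqref{eq:instance} for some $M>0$, then the same is true with $X(t)$ replaced by $X(t)+\omega t$, for all small $\omega>0$.
\end{lemma}

\begin{proof}
The filtration is unchanged and $f$ is Lipschitz, so $v(n)$ changes by $O(\omega)$. By \eqref{eq:R}, under any $\pi^{a,b}$ the value $R(t)$ changes by at most $\omega t$. Hence $Y(t)$ and $\Delta R(t)$ change by at most $2\omega t$. Now
\[
\int_{[0,\infty)}e^{-qt}\diff R_c(t)=q\int_0^\infty e^{-qt}R(t)\diff t-\sum_{t\in\T}e^{-qt}\Delta R(t),
\]
and $\E\sum_{t\in\T}te^{-qt}<\infty$. Thus $v_{a,b}(n)$ changes by $O(\omega)$, uniformly in $a$ and $b$.
\end{proof}

For $j\ge0$, define
\[
M_j\coloneqq\int_0^\infty\frac{t^j}{j!}e^{-qt}\bar F(t)\diff t,\qquad r_j\coloneqq\frac{M_{j+1}}{M_j}.
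\]
Let $\lambda_\infty\coloneqq\sup\{z\ge0:\E[e^{zT(1)}]<\infty\}\in[0,\infty]$ and $\kappa_*\coloneqq(q+\lambda_\infty)r_0$.

\begin{proposition}\label{prop:lower}
For every law $F$ on $(0,\infty)$,
\[
\rho(F)\ \ge\ \sup_{n\ge1}\frac{1+\sqrt{\max(r_0/r_n,\,r_n/r_0)}}2\ \ge\ \frac{1+\sqrt{\max(\kappa_*,1/\kappa_*)}}2 .
\]
These bounds hold even if only standard instances are allowed.
\end{proposition}

\begin{proof}
Take $\eta=1$ and fix $\gamma\in(0,1)$. If $b>n+\gamma$, the holding cost of $\pi^{a,b}$ is at least $\gamma\,\E\int_{T(1)}^\infty e^{-qt}\PP(D(t)=0)\diff t$, which stays away from zero as $\nu\downarrow0$. If $b\le n+\gamma$, Lemma \ref{lem:cycle}(1) applies to every cycle. For an upper bound on $v(n)$, order up to $n$ at every deal and use Lemma \ref{lem:cycle}(2). Summing over cycles multiplies both estimates by $1/(1-\hat F)$. Letting $\nu\downarrow0$ and then $\gamma\downarrow0$,
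\begin{equation}\label{eq:ratio}
\liminf_{\nu\downarrow0}\frac{v_H(n)}{v(n)}\ge\frac{\min\{\delta|\mu|,\int m\diff\mu\}}{\int\min(\delta,m)\diff\mu}.
\end{equation}

The measure $\mu$ has two components, of masses $M_n$ and $\varepsilon M_0$. By Fubini's theorem, the averages of $m$ over them are $r_n$ and $r_0$. Write these two numbers as $r$ and $k^2r$, with $k\ge1$. Choose $\varepsilon>0$ so that the component with the larger average carries the fraction $s=1/(1+k)$ of the mass, and put $\delta=kr$. Then
\[
\frac1{|\mu|}\int m\diff\mu=sk^2r+(1-s)r=\delta,\qquad
\frac1{|\mu|}\int\min(\delta,m)\diff\mu\le s\delta+(1-s)r=\frac{2\delta}{1+k}.
\]
So \eqref{eq:ratio} is at least $(1+k)/2$. With Lemma \ref{lem:drift}, this proves the first inequality.

The series $\sum_jM_jz^j=\int_0^\infty e^{(z-q)t}\bar F(t)\diff t$ has radius of convergence $q+\lambda_\infty$. Hence $\liminf r_n\le1/(q+\lambda_\infty)\le\limsup r_n$, which proves the second inequality.
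\end{proof}

We can now combine the upper and lower bounds.

\begin{theorem}\label{thm:sharp}
Let $q>0$, $0\le\lambda\le\Lambda$ and $0<\Lambda<\infty$. Then
\[
\sup\bigl\{\rho(F):F\text{ has a hazard rate in }[\lambda,\Lambda]\bigr\}=\frac12\left(1+\sqrt{\frac{q+\Lambda}{q+\lambda}}\right).
\]
The supremum is unchanged if only standard instances and non-decreasing hazard rates are allowed.
\end{theorem}

\begin{proof}
In a non-negative instance $v_0\ge0$, so Theorem \ref{thm:upper} gives the upper bound. For the lower bound, let $h=\lambda$ on $[0,L)$ and $h=\Lambda$ on $[L,\infty)$. Then $\lambda_\infty=\Lambda$, and $r_0\to1/(q+\lambda)$ as $L\to\infty$. Thus $\kappa_*\to(q+\Lambda)/(q+\lambda)$, and Proposition \ref{prop:lower} applies.
\end{proof}

\begin{theorem}\label{thm:ifr}
Let $q>0$.
\begin{enumerate}
\item If $\lambda_\infty=\infty$, then $\rho(F)=\infty$. This covers every $F$ with bounded support, including equally spaced deals.
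\item If $F$ has a non-decreasing hazard rate $h$, and $\kappa_F\coloneqq(q+h(\infty))M_0\in[1,\infty]$, then
\[
\tfrac13\sqrt{\kappa_F}\le\rho(F)\le34\sqrt{\kappa_F}.
\]
\end{enumerate}
Both statements also hold if only standard instances are allowed.
\end{theorem}

\begin{proof}
Part (1) is the case $\kappa_*=\infty$ of Proposition \ref{prop:lower}. For (2), let $\xi$ be the minimum of $T(1)$ and an independent exponential time of rate $q$. Then $M_0=\E\xi$ and $M_1=\E\xi^2/2$, so $r_0\ge M_0/2$. Since $\lambda_\infty=h(\infty)$, we obtain $\kappa_*\ge\kappa_F/2$ and
\begin{equation}\label{eq:ifrlower}
\rho(F)\ge\sqrt{\kappa_F/8}.
\end{equation}
For the upper bound we may assume $h(\infty)<\infty$. Monotonicity of $h$ gives $\bar m=m(0)=M_0\ge1/(q+h(\infty))$. Apply Theorem \ref{thm:upper2} with $\Lambda=h(\infty)$.
\end{proof}

\subsection{Significance of the renewal assumption}
Lemma \ref{lem:upperbarrier} relies on the deal process starting afresh at each deal. Bounds on the intensity cannot replace this property.

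\begin{proposition}\label{prop:nonrenewal}
Let $q>0$, $0<\lambda<\Lambda$ and $M>0$. There are a standard instance and a deal process, independent of demand and with intensity taking only the values $\lambda$ and $\Lambda$, for which $v_H(x)>Mv(x)$.
\end{proposition}

\begin{proof}
Let $T(1)$ be exponential with rate $\Lambda$. Later deals form a Poisson process, of rate $\lambda$ on $E=\{T(1)>t_0\}$ and of rate $\Lambda$ otherwise. With $\kappa=(q+\Lambda)/(q+\lambda)$ and $n$ large, choose $t_0$ so that $s\coloneqq\E[e^{-qT(1)};E]=\kappa^{-n/2}$. In \eqref{eq:instance}, take
\[
\varepsilon=0,\qquad\delta=1,\qquad\eta=s\,\nu^{n+1}(q+\lambda)^{-n}.
\]
Lemma \ref{lem:cycle} applies to each cycle with its conditional length distribution. For a cycle of rate $\lambda'$, we have $|\mu|=(q+\lambda')^{-n-1}$ and $m\equiv1/(q+\lambda')$.

If $b>n+\frac12$, the holding cost of $\pi^{a,b}$ is at least $\frac\eta2\,\E\int_{T(1)}^\infty e^{-(q+\nu)t}\diff t$. If $b\le n+\frac12$, apply Lemma \ref{lem:cycle}(1) to the second cycle on $E$. Together these give $v_H(n)\ge c\eta$ for small $\nu$, where $c>0$ depends only on $q$, $\lambda$ and $\Lambda$.

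Now order up to $n+1$ at every deal on $E$, and up to $n$ otherwise. The holding cost is at most $s\eta/q$. By Lemma \ref{lem:cycle}(2) and $\sum_{i\ge0}\E[e^{-qT(i)}]\le(q+\Lambda)/q$,
\[
v(n)\le\frac{s\eta+\nu^{n+1}(q+\Lambda)^{-n}}q+O(\nu^{n+2})=\frac{2\eta}{q}\,\kappa^{-n/2}+O(\nu^{n+2}).
\]
Take $n$ large and then $\nu$ small. Lemma \ref{lem:drift}, whose proof does not use the renewal property, makes the instance standard.
\end{proof}

\section{Examples}\label{sec:examples}

If the hazard rate varies by a factor of at most two, Theorem \ref{thm:sharp} bounds the loss of the best hybrid barrier policy by $21\%$, for every $q$.

Let $F$ be Erlang with $k$ phases and mean $1/\lambda$, and suppose that $q\le\lambda$. The hazard rate increases to $k\lambda$, and $1/(q+\lambda)\le M_0\le1/\lambda$. Hence $\kappa_F\ge k/2$. By \eqref{eq:ifrlower} and Theorem \ref{thm:upper2},
\[
\tfrac14\sqrt k\le\rho(F)\le34\sqrt k .
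\]
This is the rate at which the guarantee deteriorates as the deals approach equal spacing.

For deals exactly $L$ apart, $r_n/L\to1/(n+2)$ as $qL\to0$. The lower bound from instances with free storage for $n$ units then tends to $\frac12(1+\sqrt{1+n/2})$. This equals $3/2$ at $n=6$ and $2$ at $n=16$.

These lower bounds are worst-case statements. They use slow-moving demand and a running cost that vanishes on an interval. They do not assert a large loss for a particular model, such as the quadratic-cost example of \cite{PYZ}. The constant in Theorem \ref{thm:sharp} is exact, whereas those in Theorem \ref{thm:ifr} have not been optimized.

\appendix
\section{Proofs}

We use two standard facts from Wiener--Hopf theory \cite[Chapter VI]{Bertoin}, \cite[Chapter 6]{Kyprianou}. Let $e_r$ be an independent exponential time of rate $r>0$. Under $\PP_0$, let $S_r$ and $I_r$ be the supremum and infimum of $X$ on $[0,e_r]$.
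\begin{enumerate}
\item[(W1)] The variable $X(e_r)-I_r$ is independent of $I_r$ and has the law of $S_r$.
\item[(W2)] For $\xi=S_r$ and for $\xi=-I_r$, there are $d\ge0$ and a measure $\Pi$ on $(0,\infty)$, integrating $1\wedge s$, such that
\[
1/\E[e^{-z\xi}]=1+dz+\int(1-e^{-zs})\,\Pi(\mathrm ds),\qquad\operatorname{Re}z\ge0 .
\]
\end{enumerate}
For compound Poisson processes, these are the corresponding statements for random walks.

\begin{lemma}\label{lem:WH}
Let $\phi$ be non-increasing, right-continuous and of polynomial growth. Put $\psi(y)=\E\phi(y+S_r)$ and write $\{\psi>0\}=(-\infty,a)$. For every $y$, the infimum
\[
\mathcal S_r\phi(y)\coloneqq\inf_\tau\E_y\int_0^\tau e^{-rt}\phi(X(t))\diff t
\]
is attained at $\tau_a^-$. This holds in any filtration with respect to which $X$ is a L\'evy process.
\end{lemma}

\begin{proof}
By (W1), $U_r\phi(y)=\E_y\int_0^\infty e^{-rt}\psi(\inf_{[0,t]}X)\diff t$. The strong Markov property and monotonicity of $\psi$ give
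\[
\E_y\int_\tau^\infty e^{-rt}\phi(X(t))\diff t=\E_y\int_\tau^\infty e^{-rt}\psi\Bigl(\inf_{[\tau,t]}X\Bigr)\diff t\le\E_y\int_0^\infty e^{-rt}\psi^+\Bigl(\inf_{[0,t]}X\Bigr)\diff t .
\]
Equality holds for $\tau=\tau_a^-$. Indeed, $\inf_{[0,t]}X\ge a$ for $t<\tau$, and $\inf_{[\tau,t]}X=\inf_{[0,t]}X<a$ for $t>\tau$. Subtract from $U_r\phi(y)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:units}}\label{app:units}
For an admissible policy, let $\tau_l=\inf\{t\ge0:R(t)>l\}$, $l\ge0$. Integration by parts gives
\[
v^\pi(x)=\E_x\left[\int_0^\infty e^{-qt}\bigl(f(Y(t))+qK_pR(t)\bigr)\diff t+\delta\int_{[0,\infty)}e^{-qt}\diff R_c(t)\right].
\]
Here
\begin{gather*}
f(Y(t))+qK_pR(t)=f(X(t))-\int_0^\infty g(X(t)+l)1_{\{R(t)>l\}}\diff l,\\
\int_{[0,\infty)}e^{-qt}\diff R_c(t)\ge\int_{[0,\infty)}e^{-qt}1_{\{t\notin\T\}}\diff R(t)=\int_0^\infty e^{-q\tau_l}1_{\{\tau_l\notin\T\}}\diff l .
\end{gather*}
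For $t\ne\tau_l$, we have $R(t)>l$ exactly when $t>\tau_l$. Also $\int_x^\infty Ug^+(y)\diff y<\infty$, because $g^+$ has polynomial growth and vanishes on a right half-line. We may therefore interchange the integrals and obtain
\begin{equation}\label{eq:units}
v^\pi(x)\ge Uf(x)+\int_0^\infty\bigl(J(x+l,\tau_l)-Ug(x+l)\bigr)\diff l .
\end{equation}
For $\pi^{a,b}$ there is equality, and by \eqref{eq:R}, $\tau_l$ is the time $\tau_a^-\wedge T_b^-$ of the process $X+l$.

The same computation applies when $\delta=0$. By Lemma \ref{lem:WH}, there is one level $a<\infty$ such that $\tau_a^-$ attains $u_0(y)$ for every $y$. The policy $\pi^{a,a}$ realizes these times, so
\[
v_0(x)=Uf(x)+\int_x^\infty\bigl(u_0(y)-Ug(y)\bigr)\diff y .
\]
This is finite because $-Ug^+\le u_0-Ug\le0$. Subtracting it from \eqref{eq:units} proves the lemma.

\subsection{Proof of Lemma \ref{lem:upperbarrier}}\label{app:upperbarrier}
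We already know that $u(y)\le C(\sigma)$ for $\sigma\le T$. For the converse, note that demand increments and deals start afresh at each deal time. Hence, for any stopping time $\tau$,
\[
J(y,\tau)-J(y,\tau\wedge T)\ge\E_y\bigl[e^{-qT}u(X(T));\ T<\tau\bigr]\ge0 .
\]
Fix $\varepsilon>0$. Partition $\R$ into the sets $\{j\varepsilon\le Ug<(j+1)\varepsilon\}$, $j\in\mathbb Z$, and choose an $\varepsilon$-optimal time for one point of each non-empty set. By \eqref{eq:modulus}, it is $3\varepsilon$-optimal on the whole set. After truncation at $T$, this gives a rule that is measurable in the starting point, stops by $T$, and is $3\varepsilon$-optimal for $J$.

Run this rule from time zero. Whenever a run ends at a deal time later than its start and earlier than $T$, start a new run from there. Let $\sigma\le T$ be the end of the last run, with $\sigma=\infty$ if there are infinitely many. The discounted costs of the runs add up to
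\[
\int_0^\sigma e^{-qt}g(X(t))\diff t+\delta e^{-q\sigma}1_{\{\sigma<T\}}.
\]
At each restart, $X\ge b^*$ and so $u(X)\le0$. The $j$th restart occurs no earlier than $T(j)$. Therefore $C(\sigma)\le u(y)+3\varepsilon/(1-\hat F)$.

\subsection{Proof of Lemma \ref{lem:poisson}}\label{app:poisson}
Put $r=q+\Lambda$. Starting from $z_0=0$, define
\[
z_{j+1}=\mathcal S_r\bigl(g-qp+\Lambda\min(z_j,-p)\bigr).
\]
The operator $\mathcal S_r$ preserves order and monotonicity, and $U_r(\phi+\Lambda U\phi)=U\phi$ by the resolvent equation. Induction shows that $z_j(y)$ is non-increasing in each of $j$, $y$ and $p$, and that
\[
-p-Ug^-\le z_j\le0,\qquad z_j(y)-z_j(y')\le Ug(y)-Ug(y')\quad\text{for }y<y'.
\]
The limit $z$ is thus non-increasing, right-continuous and of polynomial growth. Since $|\mathcal S_r\phi_1-\mathcal S_r\phi_2|\le U_r|\phi_1-\phi_2|$, dominated convergence gives
\[
z=\mathcal S_r\phi,\qquad\phi\coloneqq g-qp+\Lambda\min(z,-p).
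\]
Set $w_p=z+p$, and let $a_p$ be the level that Lemma \ref{lem:WH} assigns to $\phi$. We have $a_p<\infty$ because $\phi\le g$. Property (1) holds because $\phi$ is non-increasing in $p$.

For a stopping time $\alpha$, let $\alpha^*=\inf\{t\ge\alpha:X(t)<a_p\}$. By Lemma \ref{lem:WH} and the strong Markov property,
\[
e^{-r\alpha}z(X(\alpha))=\E_y\left[\int_\alpha^{\alpha^*}e^{-rt}\phi(X(t))\diff t\ \Big|\ \mathcal F(\alpha)\right],
\]
and $\alpha^*$ minimizes the mean of this integral among stopping times not smaller than $\alpha$. If $\alpha=\tau_{a_p}^-$, then $\alpha^*=\alpha$. This proves (2).

Let $V(t)=e^{-rt}z(X(t))+\int_0^te^{-rs}\phi(X(s))\diff s$, so that $\E_yV(\alpha)=\E_y\int_0^{\alpha^*}e^{-rs}\phi(X(s))\diff s$. It follows that $\E_yV(\alpha)\le\E_yV(\beta)$ for $\alpha\le\beta$. Equality holds if $\beta\le\tau_{a_p}^-$, since then $\alpha^*=\beta^*$. It remains to change the discount rate. Put
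\[
Z(t)=e^{-qt}w_p(X(t))+\int_0^te^{-qs}(g-\Lambda w_p^+)(X(s))\diff s .
\]
A pathwise calculation gives $Z(t)=p+e^{\Lambda t}V(t)-\Lambda\int_0^te^{\Lambda s}V(s)\diff s$. Hence, for bounded $\alpha\le\beta$,
\[
Z(\beta)-Z(\alpha)=V(\beta)-V(\alpha)+\Lambda\int_0^\infty e^{\Lambda s}\bigl[V(\beta)-V((\alpha\vee s)\wedge\beta)\bigr]\diff s .
\]
Taking means gives (3) for bounded stopping times. Dominated convergence extends it to all stopping times.

\subsection{Proof of Lemma \ref{lem:occupation}}\label{app:occupation}
We may assume $b\in\R$. Write $\E_0e^{i\theta X(t)}=e^{-t\Psi(\theta)}$ and $\Psi^*(s)=\sup_{|\theta|\le s}|\Psi(\theta)|$. The truncation inequality for characteristic functions gives
\[
\PP_0(|X(t)|\ge2/s)\le\frac1s\int_{-s}^s\bigl(1-\operatorname{Re}e^{-t\Psi(\theta)}\bigr)\diff\theta\le2t\Psi^*(s).
\]
If possible, choose $L>0$ with $\Psi^*(2/L)=1/(4\bar m)$. Otherwise $|\Psi|<1/(4\bar m)$ everywhere, and we set $L=0$. In that case $X$ is compound Poisson or constant, $\PP_0(X(t)\ne0)\le t/(2\bar m)$, and $X$ is strictly below a level at its passage time. In both cases:
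\begin{equation}\label{eq:return}
\parbox{0.85\linewidth}{from the position reached on passage below $b-L$, the probability of being in $[b,\infty)$ a time $t$ later is at most $t/(2\bar m)$.}
\end{equation}

We next show that, for every $y$,
\begin{equation}\label{eq:green}
\E_y\int_0^{\tau_{b-L}^-}e^{-qt}1_{\{X(t)<b\}}\diff t\le256\,\bar m .
\end{equation}
This is trivial if $L=0$, so let $L>0$. By (W1), and then the strong Markov property at $\tau_b^-$, the left side is at most
\[
q^{-1}\,\PP(b-L\le y+I_q<b)\,\PP(S_q\le L)\le q^{-1}\,\PP(-I_q\le L)\,\PP(S_q\le L).
\]
Let $|\theta|\le2/L$. Then $|\theta|\le4(\log2)/L$, and $|1-e^{i\theta s}|\le2\min(1,s/L)\le4(1-2^{-s/L})$ for $s\ge0$. For $\xi=S_q$ and $\xi=-I_q$, Markov's inequality and (W2) therefore give
\[
\PP(\xi\le L)\le2\,\E[2^{-\xi/L}]\le8\,|\E e^{i\theta\xi}| .
\]
By (W1), $|\E e^{i\theta S_q}|\,|\E e^{i\theta I_q}|=q/|q+\Psi(\theta)|\le q/|\Psi(\theta)|$. Optimizing over $\theta$ bounds the left side of \eqref{eq:green} by $64/\Psi^*(2/L)=256\,\bar m$.

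Finally, set $\alpha_0=\alpha$. Let $\gamma_j=\inf\{t\ge\alpha_j:X(t)<b-L\}$, and let $\alpha_{j+1}$ be the first deal time strictly after $\gamma_j$. Given $\mathcal F(\gamma_j)$, on $\{\gamma_j<\infty\}$, the wait $H=\alpha_{j+1}-\gamma_j$ is independent of future demand, and
\[
\E\bigl[He^{-qH}\mid\mathcal F(\gamma_j)\bigr]\le\E\Bigl[\int_0^He^{-qs}\diff s\ \Big|\ \mathcal F(\gamma_j)\Bigr]\le\bar m .
\]
Together with \eqref{eq:green}, this shows that the discounted time spent below $b$ during $[\alpha_j,\alpha_{j+1})$ has conditional mean at most $257\,\bar m\,e^{-q\alpha_j}$. Together with \eqref{eq:return}, it shows that
\[
\E_y\bigl[e^{-q\alpha_{j+1}}1_{\{\alpha_{j+1}<T_b^-\}}\mid\mathcal F(\alpha_j)\bigr]\le\tfrac12e^{-q\alpha_j}1_{\{\alpha_j<T_b^-\}},
\]
because $\alpha_{j+1}<T_b^-$ forces $X(\alpha_{j+1})\ge b$. Since $\alpha_j\to\infty$, summing the geometric series gives the bound $514\,\bar m\,e^{-q\alpha}$.

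\end{document}
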